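# Worst-Case Magnitude and Rate Margins for Real-Time Disturbance Rejection with Redundant Thrusters

Claude

*Autonomous unpublished manuscript*

**Abstract**—A vehicle with redundant thrusters must divide a force among them before it knows how the disturbance will continue. This paper determines what that costs under symmetric magnitude and rate limits. Consider all disturbances that the thrusters could cancel with advance knowledge, and multiply the magnitude limits by $x$ and the rate limits by $y$. Suppose that the thrusters' slew times differ by a factor of at most $\Lambda$. For $\Lambda\le 6+4\sqrt2$, arbitrarily accurate real-time station keeping from rest is possible for every such layout, in every dimension, if and only if $x>1$ and $(x-1)(y-2)\ge\Lambda$. For larger $\Lambda$, the trade-off is determined up to an additive constant. The best common factor is $(3+\sqrt5)/2$ at $\Lambda=1$ and lies between $\log_2\Lambda+1.3$ and $\log_2\Lambda+1.6$ for $\Lambda\ge4$. The upper bounds come from a bank of saturations followed by low-pass filters. With an extended state observer and an arbitrarily small extra margin, the bank gives local practical stability from noisy pose measurements, without a hydrodynamic model. The layouts that prove necessity have high dimension. For the idealized BlueROV2 Heavy layout, the exact condition is $x,y\ge1$ and $x+2y\ge4$.

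**Index Terms**—Active disturbance rejection control, Control allocation, Autonomous underwater vehicles, Input saturation and rate limits, Fundamental limitations.

## I. Introduction

An autonomous underwater vehicle (AUV) holds its position against waves and currents with thrusters that are limited in both force and slew rate [1]. Many vehicles have more thrusters than degrees of freedom, so one force can be produced in many ways. Under rate limits the choice has lasting effects: a division of effort that suits the present load may leave no feasible response to the next one.

Active disturbance rejection control (ADRC) estimates the load with an extended state observer (ESO) and cancels it [2]. Le, Tan, Yang, Monty, and Pu [3] adapted ADRC to actuator limits by saturating the command and then low-pass filtering it. Their stability result concerns a region in which the saturation is inactive. Their limits apply to the six generalized forces, whereas their test vehicle, the BlueROV2 Heavy, has eight thrusters. Anti-windup designs for AUVs with both limits are studied in [4].

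Dividing a force among actuators is the subject of control allocation [5]. Generalized inverses usually miss part of the attainable force set [6], and allocation under rate limits is path dependent [7]. Dynamic allocators [8], [9], receding-horizon methods [10], and barrier filters [11] use memory or prediction to manage the redundancy. The closest work on the cost of not knowing the future comes from power systems. Li, Shetty, Poolla, and Varaiya [12] define and bound a *price of causality* for resource procurement. Madjidian, Roozbehani, and Dahleh [13] derive trade-offs for causal scheduling of deferrable loads. Replacing foresight by stronger hardware is also the idea of resource augmentation in scheduling [14].

These works leave a basic design question open. If given thrusters could cancel a disturbance known in advance, how much stronger and faster must they be to cancel it in real time? We show that the answer is bounded independently of the number of thrusters, their geometry, and the dimension. Its worst case is governed by the ratio $\Lambda$ of the longest slew time to the shortest. We know of no earlier bound of this kind. The construction develops the saturate-then-filter ordering of [3].

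The contributions are as follows.

- The exact worst-case trade-off between magnitude and rate margins for $\Lambda\le6+4\sqrt2\approx11.66$, and the trade-off up to an additive constant for all $\Lambda$ (Theorem 2). The worst case is over layouts of all dimensions, and the lower bounds cover every deterministic causal controller.
- An ADRC law that realizes the upper bounds with arbitrarily small excess. It uses noisy pose measurements and the thrust matrix, but no hydrodynamic model. The guarantee is local in the initial state (Theorem 1).
- A proof that every redundant layout with pairwise independent thruster columns needs a positive margin, and the exact margins for the idealized BlueROV2 Heavy (Proposition 3 and Theorem 3).

## II. Preliminaries and Problem Formulation

This section introduces the model and reduces station keeping to an allocation problem. We write $|\cdot|$ for the Euclidean norm. For $V\in\mathbb R^m_{>0}$, let $[V]=\{v:|v_i|\le V_i\text{ for all }i\}$. Minima of vectors are taken entrywise.

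### A. Vehicle and Thruster Model

The pose $\eta\in\mathbb R^d$, the thrusts $u\in\mathbb R^m$, and the disturbance $w$ satisfy

$$\ddot\eta=G(\eta)(Bu+w)+f(\eta,\dot\eta).\tag{1}$$

Here $G$ and $f$ are Lipschitz near the origin, $f(0,0)=0$, and $G_0=G(0)$ is symmetric positive definite. The usual six-degree-of-freedom model of a neutrally trimmed vehicle has this form [1]. There $G=J(\eta)M^{-1}$, with kinematic matrix $J$ and inertia $M$, and forces are expressed in the body frame.

A *layout* consists of a matrix $B\in\mathbb R^{d\times m}$ of rank $d$, magnitudes $W\in\mathbb R^m_{>0}$, and rates $L\in\mathbb R^m_{>0}$. The *slew times* are $\theta_i=W_i/L_i$, and their *spread* is $\theta_{\max}/\theta_{\min}$. Let $\mathcal U(x,y)$ be the set of Lipschitz functions $u:\mathbb R\to\mathbb R^m$ that vanish for $t\le0$ and satisfy

$$u(t)\in x[W],\qquad \dot u(t)\in y[L]\quad\text{a.e.}$$

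### B. Problem Formulation

**Assumption 1.** The disturbance has the form $w=-Bu^\circ$ for some unknown $u^\circ\in\mathcal U(1,1)$.

Thus a planner who knew all of $w$ could cancel it within the limits $(W,L)$. The real thrusters have limits $(xW,yL)$.

A map between signals is *causal* if inputs that agree on $(-\infty,t]$ give outputs that agree there. Every well-posed deterministic feedback law defines a causal map $w\mapsto u$.

We call $(x,y)$ *sufficient* if, for all $\nu,\delta>0$, some causal map $w\mapsto u\in\mathcal U(x+\delta,y+\delta)$ ensures $\sup_t|\eta(t)|\le\nu$. This must hold under every disturbance in Assumption 1, starting from rest at the origin. Define

$$\mathcal R(\Lambda)=\{(x,y)\text{ sufficient for every layout of spread at most }\Lambda\},$$

$$c(\Lambda)=\inf\{c:(c,c)\in\mathcal R(\Lambda)\}.$$

The objectives are to determine $\mathcal R(\Lambda)$ and to realize its margins by output feedback.

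An *$(x,y)$-allocator* is a causal map $A:B\,\mathcal U(1,1)\to\mathcal U(x,y)$ such that $BA(\tau)=\tau$.

**Proposition 1.** *A pair $(x,y)$ is sufficient if and only if an $(x,y)$-allocator exists. The set of sufficient pairs is closed and convex and depends only on the layout.*

**Proof.** Given an allocator, $u=A(-w)$ keeps $\eta\equiv0$.

Conversely, take causal maps with $\nu=\delta=1/k$. The set $\mathcal U(x+1,y+1)$ is compact under locally uniform convergence. By Tychonoff's theorem, the maps have a pointwise cluster point. It is causal and takes values in $\mathcal U(x,y)$.

Choose $r,C$ so that $|\ddot\eta|\le C$ whenever $|\eta|,|\dot\eta|\le r$. Until $|\dot\eta|$ first reaches $r$, Taylor's formula backward in time gives

$$|\dot\eta|\le\min_{h>0}\,(2\nu/h+Ch/2)=2\sqrt{C\nu}.$$

For small $\nu$ this is less than $r$, so the bound holds for all time. Fix $w$, integrate (1), and pass to a subsequence converging to the cluster value $u$. This gives $G_0\int_0^t(Bu+w)=0$ for all $t$, so $Bu=-w$.

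Closedness follows from the definition of sufficiency, and convexity from averaging allocators. $\square$

## III. Method

The controller has three parts. An ESO estimates the motion, an ADRC law produces a rate-limited force command $\tau_c$, and a filter bank converts $\tau_c$ into thrusts.

### A. ESO Design

Let $\eta_m$ be a measurable pose signal with $|\eta_m-\eta|\le\varepsilon$. Fix any symmetric positive definite nominal inertia $M_n$. We use the observer of [3], with bandwidth $\lambda$ and zero initial state:

$$\begin{aligned}\dot{\hat\eta}&=\hat v+3\lambda(\eta_m-\hat\eta),\\ \dot{\hat v}&=\hat\mu+M_n^{-1}\tau_c+3\lambda^2(\eta_m-\hat\eta),\\ \dot{\hat\mu}&=\lambda^3(\eta_m-\hat\eta).\end{aligned}\tag{2}$$

### B. ADRC Design

Fix $\kappa,\delta>0$. Define the regulation residual and its estimate by

$$e=\ddot\eta+2\kappa\dot\eta+\kappa^2\eta,\qquad \hat e=\hat\mu+M_n^{-1}\tau_c+2\kappa\hat v+\kappa^2\hat\eta.$$

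The command vanishes for $t\le0$ and then follows

$$\dot\tau_c=\operatorname*{arg\,min}_{z\in(1+\delta)B[L]}\Big\{\hat e^\top z+\frac{1}{2\omega}z^\top M_n^{-1}z\Big\}.\tag{3}$$

When the constraint is inactive, (3) reads $\dot\tau_c=-\omega M_n\hat e$. This is the unsaturated law of [3] with filter cutoff $\omega$.

### C. Saturation and Filter Bank

Let $\operatorname{sat}_V(\tau)$ be the minimum-norm minimizer of $|Bv-\tau|$ over $v\in[V]$. It satisfies $B\operatorname{sat}_V(\tau)=\tau$ whenever $\tau\in B[V]$. It is a Borel map, being the pointwise limit of continuous Tikhonov-regularized minimizers. For $B=I$ it is ordinary saturation.

Define the operators

$$I_av(t)=\int_0^av(t-s)\,ds,\qquad R_\ell v(t)=\int_0^\ell(\ell-s)v(t-s)\,ds,$$

$$D_bv(t)=v(t)-v(t-b).$$

A *splitting tree* starts from a length $T$ and finitely often replaces a length $a+b$ by the ordered pair of positive lengths $(a,b)$. The remaining lengths $\ell$ are its leaves. The associated filter bank is

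$$u=\frac1T\Big[I_T\operatorname{sat}_W(\tau)+\sum_{(a,b)}I_a\operatorname{sat}_{\min(2W,bL)}(D_b\tau)+\sum_\ell R_\ell\operatorname{sat}_L(\dot\tau)\Big].\tag{4}$$

Each term is a static saturation followed by a low-pass filter. Using a tree to balance two costs is an idea from the data-structure transformations of Bentley and Saxe [15].

**Lemma 1.** *For every Lipschitz $\tau$ that vanishes for $t\le0$, the output of (4) belongs to $\mathcal U(x_T,y_T)$, where*

$$x_T=1+\frac2T\sum_{(a,b)}a+\frac{\sum_\ell\ell^2}{2T\theta_{\min}},\qquad y_T=2+\frac2T\sum_{(a,b)}b+\frac{2\theta_{\max}}T.\tag{5}$$

*Moreover, $Bu=\tau$ on $(-\infty,t_1]$ if, almost everywhere on that interval and for every split $(a,b)$,*

$$\tau\in B[W],\qquad D_b\tau\in B[\min(2W,bL)],\qquad\dot\tau\in B[L].\tag{6}$$

*In particular, (4) is an $(x_T,y_T)$-allocator.*

**Proof.** We have $\frac d{dt}I_av=D_av$ and $\frac d{dt}R_\ell v=\ell v-I_\ell v$. In coordinate $i$, the three kinds of terms in the bracket are therefore bounded as follows:

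| Term | Magnitude | Rate |
|---|---|---|
| Root | $TW_i$ | $2W_i$ |
| Split $(a,b)$ | $2aW_i$ | $2bL_i$ |
| Leaf $\ell$ | $\ell^2L_i/2$ | $2\ell L_i$ |

Summing and using $\sum\ell=T$ gives (5).

Next, $\ell\tau=I_\ell\tau+R_\ell\dot\tau$ and $I_a+I_b=I_{a+b}+I_aD_b$. Sum the first identity over the leaves and apply the second at every split. The result is

$$T\tau=I_T\tau+\sum_{(a,b)}I_aD_b\tau+\sum_\ell R_\ell\dot\tau.$$

Under (6), the right side equals $TBu$. Finally, every $\tau\in B\,\mathcal U(1,1)$ satisfies (6). $\square$

### D. Closed-loop Error Dynamics

Apply (4) to $\tau=\tau_c$, with $(W,L)$ replaced by $(1+\delta)(W,L)$. Lemma 1 gives

$$u\in\mathcal U\big((1+\delta)x_T,(1+\delta)y_T\big)$$

regardless of the measurements.

**Theorem 1.** *Fix the vehicle (1), its layout, a splitting tree, and $\delta,\kappa,M_n$. There are constants $r_0,c_0,C>0$ with the following property. Suppose that Assumption 1 holds, $\lambda\ge2$, and*

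$$\chi_0:=|\eta(0)|+|\dot\eta(0)|\le r_0,\qquad\gamma:=\frac1\omega+\frac{\ln\lambda}\lambda+\lambda^2\varepsilon\le r_0.$$

*Then the closed loop has a unique solution for $t\ge0$, and*

$$|\eta(t)|+|\dot\eta(t)|\le C\exp(-c_0t)\chi_0+C\gamma.\tag{7}$$

**Proof.** We first analyze the ordinary differential equation obtained by replacing $Bu$ with $\tau_c$, and then justify the replacement. Constants do not depend on $\omega,\lambda,\varepsilon,w$.

*Step 1: Operating region.* Choose $r_B>0$ so that each of the finitely many sets in (6) contains the ball of radius $r_B$ about zero. Let $\chi=(\eta,\dot\eta,e)$. While $|\chi|\le r$ with $r$ small, (1) gives $\tau_c+w=O(r)$. Since $\dot\tau_c$ and $\dot w$ are bounded, differentiating (1) almost everywhere gives

$$\dot e=G_0(\dot\tau_c+\dot w+\upsilon),\qquad\upsilon=O(r).$$

Fix $r$ so that $|\tau_c+w|$ and $|\upsilon|$ are at most $\delta r_B/2$. Steps 2 and 3 apply until $|\chi|$ first reaches $r$.

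*Step 2: Observer error.* The lumped term $\mu=\ddot\eta-M_n^{-1}\tau_c$ has a bounded derivative. As in the standard high-gain analysis [16], put

$$\zeta=\big(\lambda^2(\eta-\hat\eta),\ \lambda(\dot\eta-\hat v),\ \mu-\hat\mu\big).$$

Then $\dot\zeta=\lambda H\zeta+O(1+\lambda^3\varepsilon)$, where $H$ is a fixed matrix whose eigenvalues all equal $-1$. Hence

$$|e-\hat e|\le C\big(\lambda^2\exp(-\lambda t/2)+\lambda^{-1}+\lambda^2\varepsilon\big).$$

This is at most $C\gamma$ for $t\ge t_\lambda:=6\ln\lambda/\lambda$. On $[0,t_\lambda]$, the residual $e$ changes by at most $Ct_\lambda\le C\gamma$.

*Step 3: Regulation.* For $e\ne0$, the point $z=-\dot w-\delta r_Be/|e|$ is feasible in (3). Comparing it with the minimizer gives $e^\top\dot\tau_c\le e^\top z+C\gamma$ for $t\ge t_\lambda$. Therefore

$$\frac d{dt}\Big(\tfrac12e^\top G_0^{-1}e\Big)\le-\tfrac12\delta r_B|e|+C\gamma.$$

Since $|e|\le r$, the quadratic form decays exponentially while $|e|$ exceeds a fixed multiple of $\gamma$. Also $|e(0)|\le C\chi_0$. Thus $e$ satisfies a bound of the form (7). So does $\chi$, because $\ddot\eta+2\kappa\dot\eta+\kappa^2\eta=e$ is a stable filter. For small $r_0$ this bound is less than $r$, so the solution never leaves the operating region.

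*Step 4: Exact allocation.* The signal $-w$ satisfies (6). As long as $|\tau_c+w|\le\delta r_B/2$, the command $\tau_c$ satisfies (6) with the enlarged limits. Lemma 1 then gives $Bu=\tau_c$. The solution just constructed therefore solves the actual closed loop. Any other solution obeys the same differential equation until it leaves the operating region, and hence coincides with it. $\square$

**Remark 1.** No ordering of $\omega$ and $\lambda$ is required, and $M_n$ need not be close to the true inertia. The result is local in the initial state only: the disturbance may sweep all of $B[W]$ at full rate. ∘

## IV. Optimality Analysis

This section proves a lower bound for all allocators, matches it with the filter bank, and compares the bank with simpler designs.

### A. A Lower Bound for All Allocators

**Lemma 2.** *Let $\alpha,\beta>0$ and $\Lambda\ge1$. Let $\psi:[0,\infty)\to[0,\alpha]$ be nonincreasing with bounded support, and suppose that*

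$$\int_0^a\!\!\int_0^b\psi(s+r)\,dr\,ds\le2\alpha a+2\beta b\quad\text{for all }a,b\ge0,\tag{8}$$

$$\int_0^\infty t\,\psi(t)\,dt\le2\beta\Lambda.\tag{9}$$

*Then every $(x,y)\in\mathcal R(\Lambda)$ satisfies*

$$\alpha(x-1)+\beta(y-2)\ge\int_0^\infty\psi(t)\,dt.\tag{10}$$

**Proof.** We construct a layout with many possible futures, select a future for which the allocator is unprepared, and test its outputs against a dual certificate.

*Step 1: The layout.* Fix a time step $\Delta>0$ and integers $n,k\ge2$. A *scenario* is a word $\sigma\in\{1,\dots,k\}^n$, and $\sigma|j$ denotes its prefix of length $j$. Let $X$ be the Euclidean space with orthonormal basis $\mathbf e_{\sigma,j}$, $0\le j\le n$. Define a linear map by $\Pi\mathbf e_{\sigma,j}=\mathbf e_{\sigma|j}$, where the target space has one basis vector for each word of length at most $n$.

For $\theta\in\{1,\Lambda\}$, let

$$\mathcal P_\theta=\{\varphi\in\mathbb R^{\{0,\dots,n\}}:\ |\varphi(j)|\le\theta,\ |\varphi(j+1)-\varphi(j)|\le\Delta\}.$$

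Write $\|\cdot\|_{\rm f}$ and $\|\cdot\|_{\rm s}$ for the support functions of $\mathcal P_1$ and $\mathcal P_\Lambda$. These are norms, and $\|\cdot\|_{\rm s}\le\Lambda\|\cdot\|_{\rm f}$.

The product of one copy of $\mathcal P_\theta$ per scenario is a full-dimensional polytope in $X$. For each of its vertices $\varphi$, install one thruster with magnitude $\theta$ and rate $1$. Call the thruster *fast* if it comes from $\mathcal P_1$ and *slow* if it comes from $\mathcal P_\Lambda$. Define the injective map $\Phi:X\to\mathbb R^m$ by $(\Phi z)_\varphi=\langle\varphi,z\rangle$. Let $B$ have full row rank and kernel $\Phi(\ker\Pi)$. This layout has spread $\Lambda$.

Put $t_j=\Lambda+j\Delta$. For each scenario, let $u^\sigma$ be piecewise linear, with $u^\sigma(0)=0$ and $u^\sigma(t_j)=\Phi\mathbf e_{\sigma,j}$, and constant after $t_n$. Then $u^\sigma\in\mathcal U(1,1)$. Up to time $t_j$, the force $Bu^\sigma$ depends only on $\sigma|j$.

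By Proposition 1 there is an $(x,y)$-allocator. Its output at $t_j$ has the form $\Phi z_{\sigma|j}$, with $\Pi z_{\sigma|j}=\mathbf e_{\sigma|j}$. The magnitude limits of the fast thrusters and the rate limits of the slow ones give

$$\sum_{\sigma'}\|z_{\sigma|j}(\sigma',\cdot)\|_{\rm f}\le x,\qquad\sum_{\sigma'}\|(z_{\sigma|j}-z_{\sigma|j-1})(\sigma',\cdot)\|_{\rm s}\le y\Delta.\tag{11}$$

*Step 2: Selecting the future.* Choose a scenario $\sigma^*$ one letter at a time. Given $\sigma^*|t$, choose the next letter so that the scenarios extending $\sigma^*|(t+1)$ contribute at most $x/k$ to the first sum in (11) for $z_{\sigma^*|t}$.

For $0\le a,t\le n$, let $K_t^a$ be the sum of $z_{\sigma^*|t}(\sigma,\cdot)$ over the scenarios whose longest common prefix with $\sigma^*$ has length $a$. For $j>a$, these scenarios form a union of classes $\{\sigma:\sigma|j=v\}$, where $v$ is not a prefix of $\sigma^*$. The identity $\Pi z_{\sigma^*|t}=\mathbf e_{\sigma^*|t}$ therefore gives

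$$K_t^a(j)=0\quad(j>a),\qquad\sum_aK_t^a(j)=\mathbf 1_{j=t}.\tag{12}$$

By (11) and the choice of $\sigma^*$,

$$\sum_a\|K_t^a\|_{\rm f}\le x,\qquad\sum_a\|K_t^a-K_{t-1}^a\|_{\rm s}\le y\Delta,\qquad\sum_{a>t}\|K_t^a\|_{\rm f}\le\frac xk.\tag{13}$$

*Step 3: A dual inequality.* Suppose that $F$, $g_s$, and $h_s$, for $s=0,1,\dots$, are functions on the nonnegative integers with the following properties. We have $|g_s|\le1$ and $|h_s|\le\Lambda$. Both $g_s$ and $h_s$ change by at most $\Delta$ between consecutive arguments. Finally,

$$F(s+r)=\alpha g_s(r)+\frac\beta\Delta\big(h_{s+1}(r)-h_s(r)\big).\tag{14}$$

We claim that $F(0)\le\alpha x+\beta y$.

For $K$ supported on $j\le a$, write $[K,\varphi]_a=\sum_{j\le a}K(j)\varphi(a-j)$. Extending $j\mapsto\varphi(a-j)$ as a constant for $j>a$ shows that

$$|[K,g_s]_a|\le\|K\|_{\rm f},\qquad|[K,h_s]_a|\le\|K\|_{\rm s}.$$

By (12), $F(0)=\sum_{a,j}K_t^a(j)F(|t-j|)$. By (13), the terms with $a>t$ contribute $O(1/k)$ for fixed $n$ and $\Delta$. For the other terms, use (14) with $s=t-a$ and $r=a-j$:

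$$F(0)\le\alpha x+\frac\beta\Delta\sum_{a\le t}[K_t^a,\,h_{t-a+1}-h_{t-a}]_a+O(1/k).\tag{15}$$

Sum (15) over $t=1,\dots,n$. For fixed $a$, put $\bar a=\max(a,1)$. Summation by parts turns the corresponding bracket terms into

$$[K_n^a,h_{n-a+1}]_a-[K_{\bar a-1}^a,h_{\bar a-a}]_a-\sum_{t=\bar a}^n[K_t^a-K_{t-1}^a,h_{t-a}]_a.$$

After summing over $a$, (13) bounds these three contributions by $\Lambda x$, $\Lambda x+n\Lambda x/k$, and $ny\Delta$. Hence

$$F(0)\le\alpha x+\beta y+\frac{2\beta\Lambda x}{n\Delta}+O(1/k).$$

Letting $k\to\infty$ and then $n\to\infty$ proves the claim.

*Step 4: Constructing the certificate.* Define

$$\psi_j=\frac1\Delta\int_0^\Delta\!\!\int_0^\Delta\psi(j\Delta+s+r)\,dr\,ds.$$

This sequence is nonincreasing, finitely supported, and at most $\alpha\Delta$. It satisfies $\Delta\sum_{s,r\ge0}\psi_{s+r}=\int t\psi(t)\,dt$, and $\sum_j\psi_j\to\int\psi$ as $\Delta\to0$. Monotonicity and (8) give, for all finite index sets $I,J$,

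$$\sum_{s\in I,\,r\in J}\psi_{s+r}\le2\alpha|I|+2\beta|J|.\tag{16}$$

Let each cell $(s,r)$ supply the amount $\psi_{s+r}$. It may send this to column $s$, which has capacity $2\alpha$, or to row $r$, which has capacity $2\beta$. Inequality (16) is the cut condition for this finite network. The max-flow min-cut theorem gives $P,Q\ge0$ with

$$P_{sr}+Q_{sr}=\psi_{s+r},\qquad\sum_rP_{sr}\le2\alpha,\qquad\sum_sQ_{sr}\le2\beta.$$

Modify row zero by setting $P_{s0}=\psi_s$ and $Q_{s0}=2\beta\mathbf 1_{s=0}$. Then divide $P$ and $Q$ by $1+\Delta$. The two capacity bounds still hold, and $P_{sr}\le\alpha\Delta$. Now $P_{sr}+Q_{sr}=\tilde\psi_{s+r}$, where

$$\tilde\psi_j=\frac{\psi_j+2\beta\mathbf 1_{j=0}}{1+\Delta}.$$

By (9) and $\Lambda\ge1$, we have $\Delta\sum_{s,r}\tilde\psi_{s+r}\le2\beta\Lambda$. Set

$$F(j)=\alpha+\sum_{i\ge j}\tilde\psi_i,\qquad g_s(r)=1-\frac1\alpha\sum_{r'<r}P_{sr'},$$

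$$E_s(r)=F(s+r)-\alpha g_s(r)=\sum_{r'\ge0}\tilde\psi_{s+r'}-\sum_{r'<r}Q_{sr'},$$

$$h_s(r)=\frac\Delta{2\beta}\Big(\sum_{s'<s}E_{s'}(r)-\sum_{s'\ge s}E_{s'}(r)\Big).$$

Then (14) holds, and the bounds on $P$ give the required bounds on $g_s$. Since $0\le E_s(r)\le\sum_{r'}\tilde\psi_{s+r'}$, we have $|h_s|\le\Lambda$. Also

$$|h_s(r+1)-h_s(r)|\le\frac\Delta{2\beta}\sum_{s'}Q_{s'r}\le\Delta.$$

Step 3 now yields $\alpha x+\beta y\ge\alpha+(2\beta+\sum_j\psi_j)/(1+\Delta)$. Letting $\Delta\to0$ proves (10). $\square$

### B. Influence of the Slew-Time Spread

For $p,q>0$, define

$$\Gamma(p,q)=\frac{(p+q)^{p+q}}{p^pq^q}=\min_{0<\rho<1}\rho^{-p}(1-\rho)^{-q}.$$

**Theorem 2.** *The worst-case margins have the following properties.*

*(i) If $1\le\Lambda\le6+4\sqrt2$, then*

$$\mathcal R(\Lambda)=\{(x,y):\ x>1,\ (x-1)(y-2)\ge\Lambda\}.\tag{17}$$

*In this range $c(\Lambda)=\frac32+\sqrt{\Lambda+\frac14}$. For every larger $\Lambda$, the set $\mathcal R(\Lambda)$ strictly contains the right side of (17).*

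*(ii) For all $\Lambda\ge1$ and $p,q>0$,*

$$(2p-1,\,2q)\in\mathcal R(\Lambda)\ \Longrightarrow\ \Gamma(p,q)\ge\Lambda\ \Longrightarrow\ (2p+4,\,2q+5)\in\mathcal R(\Lambda).$$

*(iii) For all $\Lambda\ge4$,*

$$\log_2\Lambda+1.3\le c(\Lambda)\le\log_2\Lambda+1.6.$$

*Each sufficiency claim is realized by a filter bank (4).*

**Proof.** For the upper bounds, scale time so that $\theta_{\min}=1$ and $\theta_{\max}\le\Lambda$.

*Step 1: Balanced trees.* Halve all lengths $j$ times, so that $T=2^j\ell$. By (5), the pair $x=1+j+\ell/2$, $y=2+j+2\Lambda/(2^j\ell)$ belongs to $\mathcal R(\Lambda)$. As $\ell$ varies, these pairs form the branch

$$(x-1-j)(y-2-j)=2^{-j}\Lambda,\qquad x>1+j.\tag{18}$$

The case $j=0$ gives sufficiency in (17) for every $\Lambda$. The least value of $x+y$ is $3+2\sqrt\Lambda$ for $j=0$ and $5+\sqrt{2\Lambda}$ for $j=1$. The second is smaller exactly when $\Lambda>6+4\sqrt2$. This proves the strict inclusion in (i).

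For $\Lambda\ge4$, choose $j$ so that $\Lambda'=2^{-j}\Lambda\in[4,8)$. Then $c(\Lambda)\le j+\frac32+\sqrt{\Lambda'+1/4}$. The function $\sqrt{\Lambda'+1/4}-\log_2\Lambda'$ decreases on $[4,8]$ and is below $0.07$ at $4$. This gives the upper bound in (iii).

*Step 2: Unbalanced trees.* Suppose that $\Gamma(p,q)\ge\Lambda$. Put $\rho=(p+1)/(p+q+2)$ and $T=2\Lambda$. Split every length exceeding $2$ in the ratio $a:b=\rho:(1-\rho)$. All leaves satisfy $2\rho(1-\rho)\le\ell\le2$.

Let $N=T^{-1}\sum_{(a,b)}(a+b)$ and $\mathcal H=-\rho\ln\rho-(1-\rho)\ln(1-\rho)$. Telescoping over the tree gives

$$N\mathcal H=\sum_\ell\frac\ell T\ln\frac T\ell\le\ln\frac\Lambda{\rho(1-\rho)}\le(p+q+2)\mathcal H.$$

The last inequality uses $\Lambda\le\rho^{-p}(1-\rho)^{-q}$. Thus $\sum a/T=\rho N\le p+1$ and $\sum b/T\le q+1$. By (5), $x_T\le2p+4$ and $y_T\le2q+5$.

*Step 3: Necessity in (i).* Take $\alpha=1$, any $\beta>0$, and $\psi=\mathbf 1_{[0,\,2\sqrt{\beta\Lambda}]}$. Then (9) holds with equality. With $z=\sqrt{8\beta}$,

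$$2\sqrt{\beta\Lambda}\le(2+\sqrt2)\,2\sqrt\beta\le2+2\beta+z=:T'.$$

It therefore suffices to check (8) for $\mathbf 1_{[0,T']}$ and $a,b\le T'$. Its left side is then $ab-\frac12(a+b-T')_+^2$. Writing $a'=a-2\beta$ and $b'=b-2$, condition (8) becomes

$$a'b'-\tfrac12(a'+b'-z)_+^2\le4\beta.$$

If $a'\le0$ or $b'\le0$, then $a'b'\le4\beta$. Otherwise, with $S=a'+b'$, the left side is at most

$$\tfrac14S^2-\tfrac12(S-z)_+^2\le\tfrac12z^2=4\beta.$$

Lemma 2 gives $(x-1)+\beta(y-2)\ge2\sqrt{\beta\Lambda}$ for all $\beta>0$. Small and large values of $\beta$ force $x>1$ and $y>2$. The choice $\beta=(x-1)/(y-2)$ gives $(x-1)(y-2)\ge\Lambda$.

*Step 4: Necessity in (ii).* For $\rho\in(0,1)$, take $\alpha=-\frac12\ln\rho$ and $\beta=-\frac12\ln(1-\rho)$. Let $\psi(t)=\min(\alpha,1/t)$ on $[0,2\beta\Lambda]$, and let it vanish afterward. Condition (9) holds because $t\psi(t)\le1$. Condition (8) holds because

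$$\int_0^a\!\!\int_0^b\frac{dr\,ds}{s+r}=\ln\Gamma(a,b)\le2\alpha a+2\beta b.$$

Since $2\alpha\ge1-\rho$ and $2\beta\ge\rho$,

$$\int\psi\ge1+\ln(2\alpha\beta\Lambda)\ge\ln\big(\rho(1-\rho)\Lambda\big)=\ln\Lambda-2\alpha-2\beta.$$

Lemma 2 gives $\alpha(x+1)+\beta y\ge\ln\Lambda$. Substituting $(x,y)=(2p-1,2q)$ and minimizing over $\rho$ proves $\Gamma(p,q)\ge\Lambda$.

*Step 5: Necessity in (iii).* For $4\le\Lambda\le9$, the bound follows from (i) and $\sqrt\Lambda-\log_2\Lambda>-0.18$.

For $\Lambda\ge9$, take $\alpha=\beta=1$. Let $\psi_\infty$ equal $1$ on $[0,6)$ and $1/(3\cdot2^j)$ on $[6\cdot2^j,12\cdot2^j)$ for $j\ge0$. Define $\Psi$ by $\Psi''=\psi_\infty$ and $\Psi(0)=\Psi'(0)=0$. For $\psi_\infty$, the left side of (8) is $\Psi(a+b)-\Psi(a)-\Psi(b)$. By convexity, it is largest for fixed $a+b$ when $a=b$. Direct integration gives

$$\Psi(2a)-2\Psi(a)-4a=\begin{cases}a^2-4a,&0\le a\le3,\\-(6-a)^2/3,&3\le a\le6,\\0,&a\ge6.\end{cases}$$

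Hence every truncation of $\psi_\infty$ satisfies (8).

Write $\Lambda=3\cdot2^j(v^2+2)$, with an integer $j\ge0$ and $v\in[1,2]$. Truncate $\psi_\infty$ at $6\cdot2^jv$. Then $\int t\psi\,dt=2\Lambda$ and $\int\psi=4+2j+2v$. Lemma 2 gives

$$x+y\ge7+2j+2v.\tag{19}$$

Since $(v^2+2)2^{-v}\le1.51$ on $[1,2]$, it follows that

$$c(\Lambda)\ge\log_2\Lambda+3.5-\log_24.53>\log_2\Lambda+1.3.\qquad\square$$

**Remark 2.** Theorem 2 indicates how to tune the bank. For $\Lambda\le6+4\sqrt2$, no splitting is needed, and the window $T=2(x-1)\theta_{\min}$ is worst-case optimal. The bank then consists of two saturations and two filters. At $\Lambda=9\cdot2^j$, the balanced tree of depth $j$ gives $(x,y)=(j+4,j+5)$, which attains (19) exactly. ∘

### C. Comparative Evaluation

*One first-order filter.* Apply the architecture of [3] at thruster level, with a lead term in the command:

$$\dot u=\omega\big(\operatorname{sat}_{W+L/\omega}(\tau+\dot\tau/\omega)-u\big).$$

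For $\tau\in B\,\mathcal U(1,1)$, the error $Bu-\tau$ obeys a homogeneous linear equation and starts at zero. This law is therefore an allocator with $x=1+1/(\omega\theta_{\min})$ and $y=2+2\omega\theta_{\max}$. For spread $\Lambda$, its guarantee is $(x-1)(y-2)=2\Lambda$, twice the product in (17). At $\Lambda=1$ it gives the common factor $3$, against the optimum $(3+\sqrt5)/2\approx2.618$.

*Memoryless allocation.* Without memory, no dimension-free bound exists. The proof adapts the classical averaging argument for projection constants [17].

**Proposition 2.** *Let the columns of $B$ be all $2^d$ vectors in $\{\pm1\}^d$, and let $W_i=L_i=1$. Every $(x,y)$-allocator of the form $u(t)=\phi(\tau(t))$ has $y\ge\sqrt{d/3}$.*

**Proof.** Moving $u^\circ$ along segments shows that $\phi\circ B$ is $y$-Lipschitz on the cube in the maximum norm. By Rademacher's theorem, $\phi$ is differentiable at the image of some interior point. Its derivative $R$ satisfies $BR=I$ and $\|RB\|_{\infty\to\infty}\le y$. Consequently, every $m\times m$ matrix $S$ with entries in $[-1,1]$ satisfies

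$$y\ge\operatorname{tr}(RBS)/m.\tag{20}$$

Take $S=\operatorname{sign}(B^\top B)$. By symmetry, $BS=(m/d)\,\mathbb E|Z|\,B$, where $Z$ is a sum of $d$ independent random signs. Hence $y\ge\mathbb E|Z|$. Hölder's inequality, with $\mathbb EZ^2=d$ and $\mathbb EZ^4\le3d^2$, gives $\mathbb E|Z|\ge\sqrt{d/3}$. $\square$

## V. Application to Fixed Layouts

The layouts in Lemma 2 have very large $d$ and $m$, and a particular vehicle may need less than Theorem 2 prescribes. This section shows that a typical redundant vehicle still needs a positive margin, and computes that margin for the platform of [3].

**Proposition 3.** *Suppose that $m>d$ and that the columns $b_i$ of $B$ are pairwise linearly independent. If $(x,1)$ is sufficient, then $x\ge2$. Consequently, $(c,c)$ is insufficient for some $c>1$.*

**Proof.** For $\xi$ orthogonal to no column, put $v_i(\xi)=L_i\operatorname{sign}(\xi^\top b_i)$. This vector uniquely maximizes $\xi^\top Bv$ on $[L]$. Whenever $\dot u^\circ=v(\xi)$, an $(x,1)$-allocator must therefore use $\dot u=\dot u^\circ$.

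The vectors $v(\xi)$ form a symmetric set. They span $\mathbb R^m$, because crossing only the hyperplane $b_i^\perp$ changes only coordinate $i$. Any two interior points of $[W]$ can thus be joined inside $[W]$ by a fine zigzag with these velocities.

Choose $n\in\ker B\cap[W]$ with $n_i=W_i$ for some $i$. Apply zero force until $t=\theta_{\max}$, and suppose that $u_i\ge0$ at that time; the other case is symmetric. This force history is consistent with $u^\circ(\theta_{\max})=-(1-\delta)n$. Let $u^\circ$ then zigzag to $(1-\delta)n$. The allocator must copy the displacement, so it ends with $u_i\ge2(1-\delta)W_i$. Letting $\delta\to0$ gives $x\ge2$. The last claim follows from closedness. $\square$

Thus, for such a vehicle, keeping the disturbances strictly within the thrusters' capability does not ensure that they can be rejected.

The BlueROV2 Heavy has four horizontal and four vertical thrusters [18]. Its *idealized layout* has identical symmetric limits and the nominal symmetric geometry. After orienting the thrusters suitably, $\ker B$ is spanned by the indicator vectors of the two groups of four.

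**Theorem 3.** *For the idealized BlueROV2 Heavy layout, $(x,y)$ is sufficient if and only if*

$$x\ge1,\qquad y\ge1,\qquad x+2y\ge4.$$

*The best common factor is $4/3$. Every memoryless allocator requires $y\ge3/2$.*

**Proof.** Scale so that $W_i=L_i=1$, and treat each group separately. The force determines exactly the vector $z=u^\circ-\xi^\circ\mathbf 1\in\mathbb R^4$, where $\xi^\circ$ is the mean of $u^\circ$. The exact allocations are $u=z+\xi\mathbf 1$ with scalar $\xi$.

*Step 1: Necessity.* The difference $u_1-u_2=u_1^\circ-u_2^\circ$ can have magnitude $2$ and rate $2$. Hence $x,y\ge1$.

Apply zero force until $t=1$, and suppose by symmetry that $\xi(1)\ge0$. Take $u^\circ(1)=-(1-\delta)\mathbf 1$. Raise $u_3^\circ$ at unit rate for a time $2(1-\delta)$. Meanwhile, let $u_1^\circ$ and $u_2^\circ$ oscillate in antiphase with unit speed and amplitude $\delta$. The rate limits of thrusters 1 and 2 force $|\dot\xi-\dot\xi^\circ|\le y-1$. Thus $\dot u_3\ge2-y$, and $x\ge2(1-\delta)(2-y)$. Let $\delta\to0$.

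*Step 2: Causal envelopes.* Define

$$\underline\xi=-1-\min_iz_i,\quad\overline\xi=1-\max_iz_i,\quad a=-1-\min_i\dot z_i,\quad b=1-\max_i\dot z_i.$$

The limits $(x,y)$ are equivalent to

$$\underline\xi-(x-1)\le\xi\le\overline\xi+(x-1),\qquad a-(y-1)\le\dot\xi\le b+(y-1).$$

The function $\xi^\circ$ satisfies them with $x=y=1$, so $a\le b$. Define the causal functions

$$\xi^+(t)=\min_{0\le s\le t}\Big\{\overline\xi(s)+\int_s^tb\Big\},\qquad\xi^-(t)=\max_{0\le s\le t}\Big\{\underline\xi(s)+\int_s^ta\Big\}.$$

They satisfy $\xi^\pm(0)=\pm1$ and

$$-1\le\underline\xi\le\xi^-\le\xi^\circ\le\xi^+\le\overline\xi\le1.$$

The function $\xi^+-\int_0^tb$ is the running minimum of $\overline\xi-\int_0^tb$, whose derivative is at least $-1$. Hence $\dot\xi^+\in[b-1,b]$ almost everywhere. Likewise, $\dot\xi^-\in[a,a+1]$.

*Step 3: Sufficiency.* The midpoint $\xi_{\rm mid}=(\xi^++\xi^-)/2$ starts at zero and lies in $[\underline\xi,\overline\xi]$. Its derivative lies in $[a-\frac12,b+\frac12]$. It therefore defines a $(1,\frac32)$-allocator.

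For a second allocator, solve

$$\dot\xi\in\frac{a+b}2-\frac{b-a}2\operatorname{Sign}(\xi-\xi_{\rm mid}),\qquad\xi(0)=0,$$

where $\operatorname{Sign}(0)=[-1,1]$. The right side is bounded and measurable in time, and it is upper semicontinuous in $\xi$ with compact convex values. A solution therefore exists [19]. Monotonicity makes it unique, and hence causal. It satisfies $\dot\xi\in[a,b]$.

If $\xi-\xi^->1$, then $\xi>\xi_{\rm mid}$, so $\dot\xi=a\le\dot\xi^-$. It follows that $\xi\le\xi^-+1\le\overline\xi+1$ for all time. Symmetrically, $\xi\ge\underline\xi-1$. This is a $(2,1)$-allocator. Averaging the two allocators, and enlarging the limits, covers the stated region.

*Step 4: Memoryless allocators.* The derivation of (20) applies to this layout. Let $S$ be block diagonal with two blocks $2I-\mathbf 1\mathbf 1^\top$. Then $BS=2B$, so $y\ge2\cdot6/8=3/2$. $\square$

**Remark 3.** The idealized vehicle can reject all disturbances that are cancellable with $75\%$ of its magnitude and rate limits, and no larger percentage has this property. The allocators in Theorem 3 take $w$ as input. Theorem 1, which removes the need for a hydrodynamic model, applies to the bank (4) and not to these allocators. ∘

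## VI. Conclusion

This paper quantified the actuator margins that replace advance knowledge of a disturbance. Over all layouts with symmetric limits and slew-time spread at most $\Lambda\le6+4\sqrt2$, the exact requirement is $x>1$ and $(x-1)(y-2)\ge\Lambda$. For large spreads, the best common factor is $\log_2\Lambda$ plus a term between $1.3$ and $1.6$. Saturation followed by low-pass filtering realizes the upper bounds, and an ESO turns it into a locally practically stabilizing output feedback.

Three questions remain open here: the exact region for $\Lambda>6+4\sqrt2$, the exact worst case among six-dimensional layouts, and recovery from large initial velocities with the same margins.
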